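\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Logistic Regression: Short Proofs \\ of the Stochastic and Online Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan, Koren and Levy proved that logistic regression over a ball of radius $D$, in two or more dimensions, cannot converge faster than $\sqrt{D/T}$ until the number of samples $T$ is exponential in $D$. We give a simpler proof of this theorem. We place the two competing minimizers on the boundary of the ball and choose the distributions to fit them. The analysis of the loss then consists of one exact gradient identity and one use of convexity. We also give short proofs of their one-dimensional rates. The one-dimensional upper bound uses a Newton-type update and has the optimal dependence on $D$ for $D^4\le T=O(e^D)$.
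\end{abstract}

\section{Introduction}

Logistic regression is a standard way of fitting probabilities to binary outcomes, and one might hope that the curvature of its loss brings fast convergence. For $n$-dimensional predictors of norm at most $D$, gradient descent converges at the rate $O(D/\sqrt T)$ \citep{Z03}, and the Online Newton Step at the rate $\widetilde O(ne^D/T)$ \citep{HAK07}. \citet{MS12} asked, in the online setting, whether the factor $e^D$ can be replaced by a polynomial.

\citet*{HKL14} showed that it cannot. Their main theorem is a lower bound of $\Omega(\sqrt{D/T})$ for $n\ge2$ and $T=O(e^D)$. It motivated a line of work on improper learners, which escape the bound by predicting from outside the linear class \citep{F18,JGR20}. The theorem is usually explained by the loss being nearly linear far from the origin, and its proof makes that approximation quantitative. Here we ask: {\bf can the lower bound be proved without approximating the loss?}

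The original proof starts from a symmetric distribution on three instances, tuned to have its minimizer inside the ball. It perturbs this distribution, linearizes two of the losses at a shifted point, controls the errors, and compares the perturbed and unperturbed losses on a half-plane. Markov's inequality then reduces the problem to identifying a biased coin. \citet{MDV21} give two-point lower bounds for general losses under misspecification; their separation argument requires local control of the second derivative.

We keep two ideas of \citet{HKL14}: testing between two distributions, and balancing two rare long instances against a frequent short one. The analysis of the loss is different. We first pick a point $v$ on the boundary of the ball, and then divide the weight of each instance by the slope of its loss at $v$. The slopes cancel in the gradient, so we can make the gradient at $v$ point exactly at the origin. Convexity now bounds the excess loss from below by an affine function, and adding two such bounds shows that no predictor is good for both distributions. No unperturbed problem, linearization error or division into regions is needed.

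The proof also covers the entire range $T=O(e^D)$. The original argument assumes $100e^{-0.6D/\sqrt2}\le\eps\le1/(10D)$ for an accuracy $\eps$ of order $\sqrt{D/T}$, which corresponds to about $D^3\lesssim T\lesssim De^{0.85D}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|cl|}
\hline
Regret & \citet{HKL14} & \multicolumn{2}{c|}{This paper}\\
\hline\hline
$n\ge2$, lower & $\Omega(\sqrt{DT})$ & $\Omega(\sqrt{DT})$ & [Cor.~\ref{cor:online}]\\
$n=1$, lower & $\Omega(D^{2/3}T^{1/3})$ & $\Omega(D^{2/3}T^{1/3})$ & [Cor.~\ref{cor:online}]\\
$n=1$, upper & $O(D^3T^{1/3})$ & $O(D^{2/3}T^{1/3}+D^2+D\log T)$ & [Thm.~\ref{thm:upper}]\\
\hline
\end{tabular}
\caption{The lower bounds are for $D\le T=O(e^D)$. Each entry, divided by $T$, is also proved for the stochastic setting.}
\end{table}

For $n=1$, \citet{HKL14} found the rate to be $T^{-2/3}$. Choosing the minimizers first gives a short proof of this lower bound too. For the upper bound we replace their algorithm by a Newton-type update, whose analysis takes about a page and improves the dependence on $D$.

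Section~\ref{sec:setting} fixes the notation and states a standard testing lemma. Section~\ref{sec:lower} proves the lower bounds; the main theorem is in Section~\ref{sec:multi}, which can be read without Section~\ref{sec:one}. The upper bound is stated in Section~\ref{sec:upper} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:summary} lists remaining questions.

\section{Setting and Background}\label{sec:setting}

We work in the model of \citet{HKL14}. Instances $x\in\reals^n$ satisfy $\|x\|\le1$, with the label absorbed into $x$. Predictors lie in $\W=\{w\in\reals^n:\|w\|\le D\}$. The loss and its gradient in $w$ are
\[
\ell(w,x)=\log(1+e^{x\cdot w}),\qquad
\nabla\ell(w,x)=\sigma(x\cdot w)\,x,\qquad\text{where }\ \sigma(z)=\frac1{1+e^{-z}} .
\]

\subsection{Stochastic Logistic Regression}

A distribution $\D$ over instances has expected loss and excess loss
\[
L_\D(w)=\E_{x\sim\D}[\ell(w,x)],\qquad \Ex_\D(w)=L_\D(w)-\min_{v\in\W}L_\D(v).
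\]
An algorithm, possibly randomized, receives $T\ge1$ independent samples from $\D$ and returns $\bar w_T\in\W$. Its expected excess loss is $\E[\Ex_\D(\bar w_T)]$. Returning $0$ always gives excess loss at most $\log2$, so a lower bound such as $\sqrt{D/T}$ must be truncated at a constant when $T<D$. We write this truncation explicitly.

\subsection{Online Logistic Regression}

In round $t$ a player commits to $w_t\in\W$, then sees $x_t$ and pays $\ell(w_t,x_t)$. The regret is
\[
\Reg_T=\sum_{t=1}^T\ell(w_t,x_t)-\min_{v\in\W}\sum_{t=1}^T\ell(v,x_t).
\]
If the $x_t$ are independent samples from $\D$, then $\E[\ell(w_t,x_t)]=\E[L_\D(w_t)]$. Comparing with a minimizer of $L_\D$ and using convexity gives the online-to-batch inequality \citep{CCG04}
\begin{equation}\label{eq:batch}
\E\Big[\Ex_\D\Big(\frac1T\sum_{t=1}^Tw_t\Big)\Big]\le\frac{\E[\Reg_T]}T .
\end{equation}

\subsection{Information-theoretic Tools}

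We use Le Cam's two-point method with a Bretagnolle--Huber type bound; see \citet[Chapter~2]{T09}. Appendix~\ref{app} recalls the proof. Write $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$.

\begin{lemma}\label{lem:test}
Let $P,Q$ be distributions over instances with the same finite support. Suppose that $\Ex_P(w)+\Ex_Q(w)\ge\Delta$ for all $w\in\W$. Then every algorithm with $T$ samples has expected excess loss at least $\frac\Delta4e^{-T\chi^2(P\|Q)}$ on one of $P,Q$.
\end{lemma}

\section{Lower Bounds for Logistic Regression}\label{sec:lower}

Throughout this section $C\ge1$ is an arbitrary constant and $T\le CDe^D$. This includes the regime $T=O(e^D)$. In each dimension we construct two distributions and bound the two quantities in Lemma~\ref{lem:test}.

\subsection{One-dimensional Stochastic Lower Bound}\label{sec:one}

The following is Theorem~2 of \citet{HKL14}.

\begin{theorem}\label{thm:one}
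Let $n=1$, $D\ge1$ and $T\le CDe^D$. Every algorithm has, on some distribution, expected excess loss at least
\[
\frac{e^{-3C}}{768}\min\big\{1,(D/T)^{2/3}\big\}.
\]
\end{theorem}

We decide that the minimizers will be $D/2$ and $D$, and read off the distributions from the condition that the derivative vanishes there.

\begin{framed}
\noindent\textbf{Distributions for $n=1$.} Given $\eps\in(0,1]$, put $\theta=\eps/D$. For $v\in\{D/2,D\}$, let $\D_v$ draw the instances $1$ and $-\theta$ with odds $r_v:1$, where
\[
r_v=\theta\,\frac{1+e^{-v}}{1+e^{\theta v}}\le\theta\le1 .
\]
\end{framed}

\begin{lemma}\label{lem:one}
The excess losses $\Ex_v$ of these distributions satisfy $\Ex_D+\Ex_{D/2}\ge\eps^2/192$ on $\W$. Moreover, $\chi^2(\D_D\|\D_{D/2})\le\frac\eps D\big(\frac\eps2+e^{-D/2}\big)^2$.
\end{lemma}

\begin{proof}
Let $L_v$ be the expected loss under $\D_v$. Then $(1+r_v)L_v'(v)=r_v\sigma(v)-\theta\sigma(-\theta v)=0$. The instance $-\theta$ has probability at least $1/2$, and $|\theta w|\le1$ on $\W$. Hence $L_v''\ge\frac12\theta^2\sigma'(1)\ge\theta^2/12$ on $\W$, and
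\[
\Ex_D(w)+\Ex_{D/2}(w)\ge\frac{\theta^2}{24}\big((w-D)^2+(w-D/2)^2\big)\ge\frac{\theta^2}{24}\cdot\frac{D^2}8=\frac{\eps^2}{192}.
\]
With $r=r_D$ and $s=r_{D/2}$, the divergence equals $\frac{(r-s)^2}{s(1+r)^2}\le\theta(1-r/s)^2$. The second claim follows from
\[
1\ge\frac rs=\frac{1+e^{-D}}{1+e^{-D/2}}\cdot\frac{1+e^{\eps/2}}{1+e^{\eps}}
\ge(1-e^{-D/2})\,e^{-\eps/2}\ge1-e^{-D/2}-\frac\eps2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $\eps=\min\{1,(D/T)^{1/3}\}$. Lemma~\ref{lem:one} gives $T\chi^2\le\frac TD\big(\frac{\eps^3}2+2e^{-D}\big)\le3C$. Apply Lemma~\ref{lem:test} with $\Delta=\eps^2/192$.
\end{proof}

\subsection{Multidimensional Stochastic Lower Bound}\label{sec:multi}

We come to the main result, Theorem~4 of \citet{HKL14}.

\begin{theorem}\label{thm:multi}
Let $n\ge2$, $D\ge2$ and $T\le CDe^D$. Every algorithm has, on some distribution, expected excess loss at least
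\[
\frac{4^{-C}}{224}\min\big\{1,\sqrt{D/T}\big\}.
\]
\end{theorem}

The minimizers will be two boundary points $Dx_+$ and $Dx_-$, at an angle of $60^\circ$. The instances are $x_+$, $x_-$ and a short vector $x_0$ with $x_++x_-+Dx_0=0$. To obtain the weights, we lower one coefficient of this relation by $\eps$, and divide each coefficient by the value of $\sigma$ for its instance at the intended minimizer.

\begin{framed}
\noindent\textbf{Distributions for $n\ge2$.} Fix unit vectors $x_+,x_-$ with $x_+\cdot x_-=\frac12$, and put $x_0=-(x_++x_-)/D$. Given $\eps\in(0,\frac12]$, let $\D_\pm$ have probabilities proportional to these weights:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
\text{instance }x & x_\pm & x_\mp & x_0\\ \hline
x\cdot Dx_\pm & D & D/2 & -3/2\\
\text{weight} & \ a=(1-\eps)(1+e^{-D})\ & \ b=1+e^{-D/2}\ & \ D(1+e^{3/2})
\end{array}
\]
\end{framed}

Since $\|x_++x_-\|=\sqrt3$, we have $\|x_0\|\le1$. Both distributions have the same total weight $Z$. It satisfies $5D\le Z\le7D$, because $5<1+e^{3/2}<5.5$ and $a+b\le3\le1.5D$. Let $L_\pm$ and $\Ex_\pm$ denote their expected and excess losses.

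\begin{lemma}\label{lem:multi}
We have $\Ex_++\Ex_-\ge\eps/28$ on $\W$. Moreover, $\chi^2(\D_+\|\D_-)\le\frac3{5D}(\eps+e^{-D/2})^2$.
\end{lemma}

\begin{proof}
By the choice of weights,
\[
\nabla L_\pm(Dx_\pm)=\frac{(1-\eps)x_\pm+x_\mp+Dx_0}Z=-\frac\eps Z\,x_\pm .
\]
Convexity gives $\Ex_\pm(w)\ge L_\pm(w)-L_\pm(Dx_\pm)\ge\frac\eps Z(D-x_\pm\cdot w)$. Adding the two bounds, for $w\in\W$,
\[
\Ex_+(w)+\Ex_-(w)\ge\frac\eps Z\big(2D-(x_++x_-)\cdot w\big)\ge\frac{(2-\sqrt3)D\eps}Z\ge\frac\eps{28}.
\]
The distributions differ by exchanging $a$ and $b$, and $\frac12\le1-\eps\le a\le b=1+e^{-D/2}$. Therefore
\[
\chi^2(\D_+\|\D_-)=\frac{(b-a)^2}Z\Big(\frac1a+\frac1b\Big)\le\frac3{5D}(\eps+e^{-D/2})^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $\eps=\frac12\min\{1,\sqrt{D/T}\}$. Since $e^{-D/2}\le\sqrt{CD/T}$, Lemma~\ref{lem:multi} gives $T\chi^2\le\frac35(\frac12+\sqrt C)^2\le1.35\,C\le C\log4$. Apply Lemma~\ref{lem:test} with $\Delta=\eps/28$.
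\end{proof}

The two constructions show where the dimension matters. In the plane, $x_0$ has the same inner product with both minimizers, so its weight need not change. On the line, the short instance necessarily sees the distance between the minimizers, and this forces the distributions apart.

\subsection{Online Lower Bounds}

\begin{corollary}\label{cor:online}
Let $T=O(e^D)$. Every online algorithm has, on some sequence of instances, expected regret $\Omega(\min\{T,D^{2/3}T^{1/3}\})$ if $n=1$ and $D\ge1$, and $\Omega(\min\{T,\sqrt{DT}\})$ if $n\ge2$ and $D\ge2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:one} or~\ref{thm:multi} to the average of the iterates. By \eqref{eq:batch}, the bound holds in expectation over a random sequence, and hence for some fixed sequence.
\end{proof}

\section{Upper Bound in One Dimension}\label{sec:upper}

\citet{HKL14} obtain regret $O(D^3T^{1/3})$ for $n=1$ by running follow-the-regularized-leader on piecewise quadratic surrogates. We prove the same rate, with a better dependence on $D$, for a different algorithm.

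\begin{theorem}\label{thm:upper}
Let $n=1$ and $D\ge1$. On every sequence of instances, the algorithm below satisfies
\[
\Reg_T\le\tfrac52D^{2/3}T^{1/3}+\tfrac12D^2+4D\log(1+T).
\]
\end{theorem}

The right side is always $O(D^2T^{1/3})$. If $T\ge D^4$ it is $O(D^{2/3}T^{1/3})$, since then $D^2\le D^{2/3}T^{1/3}$ and $D\le D^{2/3}T^{1/12}$. Inequality \eqref{eq:batch} gives the stochastic version.

\begin{corollary}
The average of the iterates has expected excess loss $O(D^2/T^{2/3})$ on every distribution. For $T\ge D^4$ the bound is $O((D/T)^{2/3})$, which matches Theorem~\ref{thm:one} when $T=O(e^D)$.
\end{corollary}

We use a known quadratic lower bound on the loss. It comes from generalized self-concordance \citep{B10}, and versions of it appear in \citet{JGR20} and \citet{AFC21}. Section~\ref{sec:curv} contains a proof.

\begin{lemma}\label{lem:curv}
For $x\in[-1,1]$ and $v,w\in[-D,D]$,
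\[
\ell(v,x)\ge\ell(w,x)+x\sigma(xw)(v-w)+\frac{x^2\sigma'(xw)}{2(1+D|x|)}(v-w)^2 .
\]
\end{lemma}

The algorithm is gradient descent with step size equal to the inverse of the accumulated curvature, as in \citet{HAK07} and \citet{BHR07}.

\begin{framed}
\noindent\textbf{Algorithm.} Start with $w_1=0$ and $H_0=1+T^{1/3}D^{-4/3}$. In round $t$, play $w_t$, observe $x_t$, and set
\[
g_t=x_t\sigma(x_tw_t),\qquad h_t=\frac{x_t^2\sigma'(x_tw_t)}{1+D|x_t|},\qquad H_t=H_{t-1}+h_t .
\]
Let $w_{t+1}$ be the projection of $w_t-g_t/H_t$ onto $[-D,D]$.
\end{framed}

The regret is controlled by the total length of the steps. When $x_tw_t$ is large the loss has little curvature, but the step moves toward the origin. Such steps can only undo the movement of the other rounds, and in those rounds there is curvature. This observation plays the role of the balance between positive and negative gradients in \citet{HKL14}.

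\section{Proofs for the Upper Bound}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $s_t=|g_t|/H_t$ be the step length before projection. Note that $|g_t|$, $h_t$ and $s_t$ are at most $1$.

\paragraph{Step 1: Regret and total step length.}
For $v\in\W$, projection gives $(w_{t+1}-v)^2\le(w_t-v-g_t/H_t)^2$. Together with Lemma~\ref{lem:curv},
\begin{align*}
\ell(w_t,x_t)-\ell(v,x_t)&\le g_t(w_t-v)-\frac{h_t}2(w_t-v)^2\\
&\le\frac{H_{t-1}}2(w_t-v)^2-\frac{H_t}2(w_{t+1}-v)^2+\frac{g_t^2}{2H_t}.
\end{align*}
Summing over $t$ yields $\Reg_T\le\frac12H_0D^2+\frac12\sum_ts_t$.

\paragraph{Step 2: Rounds with little curvature.}
Let $G=\{t:x_tw_t\le1\}$. If $t\notin G$, then $|w_t|>1\ge s_t$ and $g_t$ has the sign of $w_t$, so $|w_{t+1}|=|w_t|-s_t$. If $t\in G$, then $|w_{t+1}|\le|w_t|+s_t$. Since $w_1=0$, it follows that $\sum_{t\notin G}s_t\le\sum_{t\in G}s_t$. Thus
\begin{equation}\label{eq:path}
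\Reg_T\le\frac12H_0D^2+\sum_{t\in G}s_t .
\end{equation}

\paragraph{Step 3: The remaining rounds.}
For $z\le1$ we have $\sigma'(z)=\sigma(z)/(1+e^z)\ge\sigma(z)/4$. So $t\in G$ implies $|x_tg_t|\le4h_t(1+D|x_t|)$. Multiplying by $\sigma(x_tw_t)\le1$ gives $g_t^2\le4h_t(1+D|g_t|)$, and hence $|g_t|\le4Dh_t+2\sqrt{h_t}$. By Cauchy--Schwarz,
\[
\sum_{t\in G}s_t\le4D\sum_{t=1}^T\frac{h_t}{H_t}+2\Big(T\sum_{t=1}^T\frac{h_t}{H_t^2}\Big)^{1/2}\le4D\log(1+T)+2\sqrt{T/H_0}.
\]
The last step telescopes the inequalities $h_t/H_t\le\log(H_t/H_{t-1})$ and $h_t/H_t^2\le1/H_{t-1}-1/H_t$. Finally, $H_0D^2=D^2+D^{2/3}T^{1/3}$ and $\sqrt{T/H_0}\le D^{2/3}T^{1/3}$. Substituting in \eqref{eq:path} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}\label{sec:curv}

Put $z=xw$ and $\delta=x(v-w)$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, for $0\le s<1$ we have $\sigma'(z+s\delta)\ge\sigma'(z)e^{-s|\delta|}\ge\sigma'(z)(1-s)^{|\delta|}$. Taylor's formula gives
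\[
\ell(v,x)-\ell(w,x)-\sigma(z)\delta=\delta^2\int_0^1(1-s)\,\sigma'(z+s\delta)\,ds\ge\frac{\sigma'(z)\,\delta^2}{2+|\delta|},
\]
and $|\delta|\le2D|x|$. \qed

\section{Summary and Open Questions}\label{sec:summary}

The $\Omega(\sqrt{D/T})$ lower bound follows from two nearly equal distributions whose gradients point at the origin from two distant boundary points. The condition on $T$ is used once, to make the difference between the slopes $\sigma(D)$ and $\sigma(D/2)$ too small to detect reliably.

We have not addressed the factor $\sqrt D$ between this bound and the dimension-free rate of gradient descent. In one dimension our bounds match for $D^4\le T=O(e^D)$. Does an equally simple algorithm attain the optimal regret for $T<D^4$?

\appendix
\section{Proof of Lemma~\ref{lem:test}}\label{app}

Let $p,q$ be the laws of the sample $S$ under $P,Q$. For each sample and each choice of the algorithm's randomness, the two excess losses of the output are nonnegative and sum to at least $\Delta$. The two expected excess losses therefore sum to at least $\Delta m$, where $m=\sum_S\min\{p(S),q(S)\}$. Since $\sum_S\max\{p(S),q(S)\}\le2$, Cauchy--Schwarz and then Jensen's inequality give
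\[
2m\ge\Big(\sum_S\sqrt{p(S)q(S)}\Big)^2=\Big(\E_P\big[(P/Q)^{-1/2}\big]\Big)^{2T}\ge\big(\E_P[P/Q]\big)^{-T}=\big(1+\chi^2(P\|Q)\big)^{-T}.
\]
The larger expected excess loss is thus at least $\Delta m/2\ge\frac\Delta4e^{-T\chi^2(P\|Q)}$. \qed

\end{document}
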